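# A Short Proof of Non-Universality for Random-Feature MPNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Random node features make message-passing neural networks (MPNNs) universal on graphs of any fixed size. Nerem, Black, Vasileiou, Morris, and Wang showed that this fails across sizes for uniformly Lipschitz networks. Their result rests on $n$-vertex graph pairs that Weisfeiler–Leman refinement with $q$ random colors needs $\exp(\Omega(n/q^{10}))$ trials to distinguish. We give a short, self-contained proof of both statements. Our graphs are rings of ten-vertex blocks, each carrying one bit. The sum of the bits determines the isomorphism type, and a symmetrically colored block hides its bit. A coupling that flips one bit then gives the trial bound, with $q^5$ in place of $q^{10}$. The same coupling gives non-universality directly, for every compactly supported feature distribution.

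## 1 Introduction

An MPNN distinguishes no more graphs than the one-dimensional Weisfeiler–Leman algorithm (1-WL) [7, 11]. Independent random node features lift this restriction [10] and give universal approximation once the number of vertices is bounded [1, 6]. It is natural to ask whether a single network can do the same for graphs of all sizes.

Nerem et al. [8] answer negatively for networks whose Lipschitz constant does not grow with the graph. Their main lower bound, the *exponential trial requirement* [8, Theorem 5], provides non-isomorphic $n$-vertex graphs of diameter two that 1-WL can reliably tell apart from $s$ random $q$-colorings only if

$$q^{10}\log(3s)=\Omega(n).$$

From it they deduce the *failure of size-uniform universality*, both at bounded diameter and at bounded degree [8, Corollary 6].

**Our work.** We reprove these two results from one observation: an automorphism that moves only ten vertices preserves a random coloring with constant probability, and when it does, 1-WL cannot tell a vertex from its image. Edges can then be rerouted from one to the other without being noticed. In our graphs, such a rerouting changes the isomorphism type. This shortens each step of the earlier argument.

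| Step | Nerem et al. [8] | This paper |
|---|---|---|
| Graphs | A tree of parity gadgets, attached copies of $2C_3$ and $C_6$, and a marker | A ring of ten-vertex blocks |
| Non-isomorphism | A gadget extension lemma and two inductions over the tree | One cycle versus two |
| Indistinguishability | Erase a block, carry a swap to the root, and build a bijection of colorings | Flip one bit and keep the coloring |
| Non-universality | Quantization, Hoeffding's inequality, and the trial bound | The Lipschitz inequality, applied twice |

**Contributions.** The shorter argument also gives somewhat stronger statements.

1. *Trial lower bound.* We obtain $q^5\log(3s)\ge n/11$ on graphs of diameter two, and on connected graphs of maximum degree six rather than eight (Theorem 1).
2. *Non-universality.* On each of these classes we exhibit a $\{0,1\}$-valued invariant that no uniformly Lipschitz MPNN approximates better than the constant $1/2$ (Theorem 2).
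3. *Comparison with 2-WL.* As in [8], the hard pairs are separated by 2-WL (Proposition 3).

**Related work.** The closest work is [8], which contains the only earlier proof we know. We take from it the framework, the virtual node, the passage from one trial to $s$ trials, and the plan of letting any one of many independent local events conceal a global parity. That paper also reduces continuous features to finitely many colors. If a rounding map $Q$ moves each feature by at most $\delta$, the reduction is the single estimate $|\mathbb E F(G,\xi)-\mathbb E F(G,Q\xi)|\le L\,\mathbb E\|\xi-Q\xi\|_{\rm in}\le L\delta$. Our proof does not need it.

Apart from some edges added inside gadgets, our graphs are Cai–Fürer–Immerman (CFI) graphs [2] over a ring of triangles, in the form where inner vertices are joined directly (see [5] and [9, Section 4.2]). The local symmetry is the familiar CFI automorphism along a cycle of the base graph [9, Section 2.2]. Chen, Flum, and Liu [3] study non-isomorphism of uncolored CFI graphs in general; we check our case by hand. Switching edges between equally colored places to turn one cycle into two is a classical device, used by Fagin, Stockmeyer, and Vardi [4] for monadic NP. Spreading a parity over random bits is the usual XOR secret-sharing trick.

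## 2 Formal Framework

We recall the setting of [8]. All graphs are finite and simple.

### 2.1 Randomized MPNNs

Let $K\subset\mathbb R^d$ be compact, with diameter $D_K$ in a fixed norm. An MPNN starts from features $x\in K^{V(G)}$. Each layer updates the state of a vertex from its own state and the multiset of its neighbors' states, possibly normalizing by $|V(G)|$. The output $F(G,x)\in\mathbb R$ is a function of the multiset of final states.

Given a Borel probability measure $\rho$ on $K$, let $\xi$ have independent entries of law $\rho$, and put $\overline F(G)=\mathbb E F(G,\xi)$.

### 2.2 Size-uniform approximation

**Definition 1 (Uniform Lipschitzness).** Write $\|x\|_{\rm in}=\max_v\|x_v\|$. An MPNN $F$ is *uniformly $L$-Lipschitz* on a graph class $\mathcal G$ if
$$|F(G,x)-F(G,x')|\le L\|x-x'\|_{\rm in}\qquad\text{for all } G\in\mathcal G,\ x,x'\in K^{V(G)}.$$

A family of networks approximates a graph invariant $T$ *size-uniformly* on $\mathcal G$ if its members make $\sup_{G\in\mathcal G}|\overline F(G)-T(G)|$ arbitrarily small.

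### 2.3 Colors, trials, and distinguishability

For any assignment $x$ of colors or features to $V(G)$, the 1-WL patterns are
$$\pi_0(v)=x_v,\qquad \pi_{\ell+1}(v)=\bigl(\pi_\ell(v),\{\!\{\pi_\ell(u):u\sim v\}\!\}\bigr).$$
Let $\Pi(G,x)$ be the multiset of the sequences $(\pi_\ell(v))_{\ell\ge0}$ over all vertices $v$. By induction, $\pi_\ell(v)$ and $|V(G)|$ determine the state of $v$ after $\ell$ layers of a given MPNN. Hence $\Pi(G,x)$ determines $F(G,x)$.

A *trial* on $G$ is a sample of $\Pi(G,\xi)$, where $\xi$ colors the vertices independently and uniformly with $q$ colors. A *batch* consists of $s$ independent trials.

**Definition 2 (Random-color WL distinguishability).** Let $0<\alpha<1/2$. Non-isomorphic graphs $G,H$ are *statistically $(q,s,\alpha)$-distinguishable* if some randomized test has the following property. For each choice of $A,B\in\{G,H\}$, given independent batches on $A$ and on $B$, it decides whether $A=B$ with error probability at most $\alpha$.

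## 3 Expressivity Bounds

### 3.1 Non-universality and trial lower bounds

**Theorem 1 (Exponential trial requirement).** For every $k\ge3$ there are non-isomorphic connected graphs $G_k,H_k$ of each of the following two kinds:

1. both have $n=10k$ vertices and maximum degree six;
2. both have $n=10k+1$ vertices and diameter two.

For every $q\ge2$ and $0<\alpha<1/2$, statistical $(q,s,\alpha)$-distinguishability of either pair requires
$$s\ \ge\ (1-2\alpha)(1-q^{-5})^{-k}\ \ge\ (1-2\alpha)\exp\!\Bigl(\frac{n}{11q^5}\Bigr).$$

For comparison, the explicit bound behind [8, Theorem 5] is $s\ge(1-2\alpha)(1-q^{-10})^{-k}$, on $20k-4$ vertices.

Each of our $k$ blocks consists of five pairs of twins. With probability $q^{-5}$, every vertex of a block receives the same color as its twin, and one such block makes the trial useless. With continuous features, twins may never agree exactly. In a long ring, however, they nearly agree in some block, and this is enough for a Lipschitz network.

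**Theorem 2 (Failure of size-uniform universality).** Let $\mathcal G$ be either the class of connected graphs of maximum degree at most six or the class of graphs of diameter two. There is an invariant $T:\mathcal G\to\{0,1\}$ such that
$$\sup_{G\in\mathcal G}|\overline F(G)-T(G)|\ge\tfrac12$$
for every compact $K\subset\mathbb R^d$, every $\rho$ on $K$, and every MPNN $F$ that is uniformly Lipschitz on $\mathcal G$.

Taking $\rho$ uniform on $[0,1]^d$ recovers [8, Corollary 6]. Appendix A proves both theorems without using any outside result.

### 3.2 Comparison with Weisfeiler–Leman

**Proposition 3 (Separation by 2-WL).** Folklore 2-WL distinguishes each pair constructed for Theorem 1.

Thus no fixed budget of colors and trials matches 2-WL. The proof is in Appendix B.

## 4 Conclusions

A fixed palette is unlikely to break all of many disjoint local symmetries, and one surviving symmetry can hide a global parity from message passing. This accounts for both the trial lower bound and non-universality. The block was chosen to keep the proof short, and we do not claim that the exponent $5$ is optimal.

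## A Indistinguishability with Random Features on a Ring

### A.1 The graph pair family

Fix $k\ge3$. For $i\in\mathbb Z_k$, *block $i$* consists of the ten vertices
$$a_i^{r,t},\quad b_i^{r,t},\quad c_i^{t}\qquad(r,t\in\mathbb F_2).$$
The *twin* of a vertex is obtained by flipping $t$. For $\sigma\in\mathbb F_2^{\mathbb Z_k}$, the graph $R_\sigma$ on these $10k$ vertices has the following edges.

- **(E1)** Each set $Q_i^r=\{b_{i-1}^{r,0},\,b_{i-1}^{r,1},\,a_i^{r,0},\,a_i^{r,1}\}$ is a clique.
- **(E2)** $c_i^t$ is adjacent to $a_i^{r,t}$ and $b_i^{r,t}$, for both values of $r$.
- **(E3)** $a_i^{r,t}$ is adjacent to $b_i^{r',t'}$ exactly when $r+r'+t+t'=\sigma_i$.

The $a$- and $b$-vertices have degree $3+1+2=6$, and the $c$-vertices have degree four. The graph is connected, since $Q_i^r$ has edges to $Q_{i+1}^0$, $Q_{i+1}^1$, $c_i^0$, and $c_i^1$. Adding a virtual node adjacent to every vertex gives a graph $\widehat R_\sigma$ of diameter two.

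Let $e_i$ be the $i$th unit vector, and call $\sigma$ *even* or *odd* according to $\sum_i\sigma_i$. The two pairs of Theorem 1 are
$$(G_k,H_k)=(R_0,R_{e_0})\qquad\text{and}\qquad(G_k,H_k)=(\widehat R_0,\widehat R_{e_0}).$$

### A.2 Non-isomorphism

**Lemma 4 (Parity).** $R_\sigma\cong R_{\sigma'}$ if and only if $\sigma$ and $\sigma'$ have the same parity. The same holds for $\widehat R$.

*Proof.* Flipping $r$ on $Q_i^0\cup Q_i^1$ is an isomorphism from $R_\sigma$ to $R_{\sigma+e_{i-1}+e_i}$. The vectors $e_{i-1}+e_i$ span the even vectors, so equal parity implies isomorphism.

For the converse, define the *skeleton* of $R_\sigma$ by keeping the vertices of degree six, together with those edges between them that lie in a triangle of $R_\sigma$. Isomorphic graphs have isomorphic skeletons.

All (E1) edges are kept. Consider an (E3) edge $a_i^{r,t}b_i^{r',t'}$. Outside block $i$, its first end has neighbors only in block $i-1$ and its second end only in block $i+1$. A common neighbor therefore lies in block $i$, where it must be a $c$-vertex or the twin of one end. A twin is impossible, because flipping just one of $t,t'$ violates the equation in (E3). So the edge is kept exactly when $t=t'$, that is, when $r'=r+\sigma_i$.

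The skeleton thus consists of the cliques $Q_i^r$, with $Q_i^r$ linked to $Q_{i+1}^{r+\sigma_i}$. These form two cycles of $k$ cliques if $\sigma$ is even, and one cycle of $2k$ cliques if $\sigma$ is odd.

Finally, the virtual node is the only vertex of degree $10k$, so $\widehat R_\sigma\cong\widehat R_{\sigma'}$ if and only if $R_\sigma\cong R_{\sigma'}$. ∎

The rest of this appendix applies word for word to both families, and we write $R_\sigma$ for either one.

### A.3 A symmetric block hides its bit

Call an assignment $x$ *symmetric on block $i$* if every vertex of that block has the same value as its twin.

**Lemma 5 (Hidden bit).** If $x$ is symmetric on block $i$, then $\Pi(R_\sigma,x)=\Pi(R_{\sigma+e_i},x)$.

*Proof.* Let $\tau$ exchange the twins in block $i$ and fix all other vertices. It preserves $x$ and each of (E1)–(E3), so it is an automorphism of $(R_\sigma,x)$. The patterns of $(R_\sigma,x)$ therefore satisfy $\pi_\ell(\tau u)=\pi_\ell(u)$ for all $u$ and $\ell$.

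Flipping $\sigma_i$ replaces each (E3) neighbor $u$ of a vertex in block $i$ by $\tau u$, and changes nothing else. So, for every vertex, the multiset of values of $\pi_\ell$ over its neighbors is the same in both graphs. By induction on $\ell$, the functions $\pi_\ell$ are also the patterns of $(R_{\sigma+e_i},x)$. ∎

### A.4 The coupling

The next lemma lets us choose which bit to flip after seeing the features.

**Lemma 6 (One-bit coupling).** Let $\xi$ have i.i.d. entries, and let $I\in\mathbb Z_k$ be a measurable function of $\xi$. Let $\sigma$ be a uniform even vector independent of $\xi$, and put $\sigma'=\sigma+e_I$. Then, up to isomorphism, $(R_\sigma,\xi)$ is distributed as $(G_k,\xi)$, and $(R_{\sigma'},\xi)$ is distributed as $(H_k,\xi)$.

*Proof.* Whatever the value of $\xi$, the conditional law of $\sigma'$ is uniform on the odd vectors. Hence $\sigma'$, like $\sigma$, is independent of $\xi$. Now condition on $\sigma$ (respectively $\sigma'$) and relabel the vertices using Lemma 4. Relabeling preserves the i.i.d. law of $\xi$. ∎

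### A.5 Sample complexity

*Proof of Theorem 1.* The orders, degrees, connectivity, and diameter were checked in A.1, and Lemma 4 gives non-isomorphism.

A uniform $q$-coloring $\xi$ is symmetric on each block with probability $q^{-5}$, independently across blocks. Let $I$ be the first symmetric block, or $0$ if there is none. Lemmas 5 and 6 give a trial on $G_k$ and a trial on $H_k$ that differ with probability at most $(1-q^{-5})^k$. Take $s$ independent copies to form batches $Z$ on $G_k$ and $Z'$ on $H_k$. Let $Y$ be a further, independent batch on $G_k$.

Run a test as in Definition 2 on $(Y,Z)$ and on $(Y,Z')$, using the same internal randomness. With probability at least $1-2\alpha$ both answers are correct. In that case the answers differ, which forces $Z\ne Z'$. Therefore
$$1-2\alpha\ \le\ \Pr(Z\ne Z')\ \le\ s(1-q^{-5})^k.$$
The second inequality of the theorem follows from $1-u\le e^{-u}$ and $k\ge n/11$. ∎

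### A.6 Non-universality

*Proof of Theorem 2.* Take the family $(G_k,H_k)$ that lies in $\mathcal G$. Let $T$ be the indicator of being isomorphic to some $H_k$. Then $T(H_k)=1$. Also $T(G_k)=0$, by Lemma 4 and because different values of $k$ give different orders.

Let $F$ be uniformly $L$-Lipschitz and fix $\varepsilon>0$. Partition $K$ into $N$ Borel cells $K_1,\dots,K_N$ of diameter at most $\varepsilon$. Two independent features share a cell with probability $\sum_j\rho(K_j)^2\ge1/N$. Call a block *good* if this happens for each of its five twin pairs. The blocks are good independently, each with probability at least $N^{-5}$.

Let $I$ be the first good block, or $0$ if there is none, and take $\sigma,\sigma'$ from Lemma 6. Obtain $\xi'$ from $\xi$ by giving each vertex of block $I$ with $t=1$ the feature of its twin. Then $\|\xi-\xi'\|_{\rm in}$ is at most $\varepsilon$ if a good block exists, and at most $D_K$ in any case.

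Since $\xi'$ is symmetric on block $I$, Lemma 5 gives $F(R_\sigma,\xi')=F(R_{\sigma'},\xi')$. Applying the Lipschitz bound on each of the two graphs,
$$|\overline F(G_k)-\overline F(H_k)|\le\mathbb E\bigl|F(R_\sigma,\xi)-F(R_{\sigma'},\xi)\bigr|\le2L\,\mathbb E\|\xi-\xi'\|_{\rm in}\le2L\bigl(\varepsilon+D_K(1-N^{-5})^k\bigr).$$
Letting $k\to\infty$ and then $\varepsilon\to0$ shows that the left side tends to zero. Hence
$$2\sup_{G\in\mathcal G}|\overline F(G)-T(G)|\ \ge\ 1-|\overline F(G_k)-\overline F(H_k)|\ \longrightarrow\ 1.\qquad∎$$

## B Separation by 2-WL

We use the following case of [2, Theorem 5.2]: folklore 2-WL distinguishes two finite graphs whenever they disagree on a sentence of first-order logic with counting quantifiers and three variables.

*Proof of Proposition 3.* We express that the skeleton is connected. Let $D(x)$ say that $x$ has exactly six neighbors. Adjacency in the skeleton of $R_\sigma$ is defined by
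$$S(x,y):=D(x)\wedge D(y)\wedge x\sim y\wedge\exists z\,(x\sim z\wedge y\sim z).$$
Put $P_0(x,y):=(x=y)$ and
$$P_{m+1}(x,y):=P_m(x,y)\vee\exists z\,\bigl(S(x,z)\wedge P_m(z,y)\bigr).$$
The formulas $S(x,z)$ and $P_m(z,y)$ are obtained by permuting variable names, so three variables suffice. By the proof of Lemma 4, the sentence
$$\forall x\,\forall y\,\bigl(D(x)\wedge D(y)\to P_{8k}(x,y)\bigr)$$
holds in $R_\sigma$ exactly when $\sigma$ is odd. For $\widehat R_\sigma$, require seven neighbors in $D$ and at least two common neighbors in $S$. ∎
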